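# A SHORT PROOF OF THE CONJUGACY CRITERION FOR LIMITED-MEMORY QUASI-NEWTON METHODS ON CONVEX QUADRATICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibson, O'Leary, and Nazareth studied quasi-Newton updates assembled from a fixed symmetric positive definite matrix, products of projections, and low-rank terms. For strictly convex quadratics and exact line searches, they found a condition on the projections that is necessary and sufficient for conjugate search directions. We give a short, self-contained proof of their theorem, in which the induction carries conjugacy alone and one identity yields both implications. In the same setting, the condition implies agreement with preconditioned conjugate gradients and termination in at most $n$ steps on $n$ variables. We obtain these consequences without Krylov subspaces and without assuming that the method avoids breakdown.

**Key words.** quasi-Newton, limited-memory, BFGS, conjugate directions, quadratic termination

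**1. Introduction.** With exact line searches, the conjugate gradient method minimizes a strictly convex quadratic function of $n$ variables in at most $n$ steps [6]. So does BFGS, which is closely related to it [9], and so does limited-memory BFGS [10]. Gibson, O'Leary, and Nazareth [5, 7] placed these methods in one class of updates. Their main result, Theorem 2.2 of [5], determines which members of the class generate conjugate directions. Our numbering and comparisons refer to the report [5].

Their proof of sufficiency is a simultaneous induction on three relations: orthogonality of gradients to earlier steps, conjugacy of the steps, and equality of two spans. It includes a separate base case and a linear independence argument. Necessity is a second calculation. Termination is then deduced, under a hypothesis excluding breakdown, by identifying Krylov subspaces and quoting the theory of conjugate gradients.

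Later work treats other criteria or particular updates. Forsgren and Odland [4] characterize the nonsingular Hessian approximations that give a direction parallel to the conjugate gradient direction, and Ek and Forsgren [3] use this to design limited-memory methods. Bourhis et al. [1, Theorem 4.1] compute the limited-memory BFGS direction directly. These arguments take the orthogonality properties of conjugate gradients as known. Cipolla, Di Fiore, and Zellini [2, §6] prove termination for a class of BFGS-type methods by an induction like that of [5].

Our simplification comes from separating the three relations. If the steps taken so far are conjugate, then orthogonality and equality of spans follow whether or not the condition on the projections holds. For the spans, a single inner product suffices, and it also rules out breakdown. What remains is to test whether a vector lies in a hyperplane, and this settles sufficiency and necessity together.

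The raw materials are not new. The properties (2.2) and (2.3) below are used in [5], and our identity (2.10) is a compact form of the necessity calculation there. The first step of our proof is the classical expanding subspace argument; see [8]. Our contribution is the reduction that makes the rest of the proof in [5] unnecessary.

We define the methods in §2, prove the theorem and its corollary in §2.1, and give examples in §§2.2 and 2.3. The separate results of [5] on the Broyden family and on skipped updates are not treated here.

**Notation.** Throughout, $f(x)=\frac12x^TAx-b^Tx$, where $A$ is a symmetric positive definite $n\times n$ matrix. Vectors $s$ and $t$ are *conjugate* if $s^TAt=0$. For iterates $x_k$ and an initial matrix $H_0$, put

$$g_k=Ax_k-b,\qquad h_k=H_0g_k,\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k=As_k,$$

$$S_k=\operatorname{span}\{s_0,\dots,s_k\},\qquad Y_k=\operatorname{span}\{y_0,\dots,y_k\},\qquad S_{-1}=Y_{-1}=\{0\}.$$

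**2. Quasi-Newton Methods of the General Form.** Starting from $x_0$, and stopping as soon as $g_k=0$, the iteration sets

$$d_k=-H_kg_k,\qquad x_{k+1}=x_k+\alpha_kd_k.$$

The line search is exact: $\alpha_k$ minimizes $f(x_k+\alpha d_k)$ over all real $\alpha$, with $\alpha_k=0$ if $d_k=0$. Hence $g_{k+1}^Ts_k=0$, and $s_k\ne0$ exactly when $g_k^Td_k\neq0$.

The updates have the *general form* introduced in [5],

$$H_{k+1}=\gamma_kP_k^TH_0Q_k+\sum_{i=1}^{m_k}w_{ik}z_{ik}^T, \tag{2.1}$$

subject to the following requirements.

1. The matrix $H_0$ is symmetric positive definite, and $\gamma_k\ne0$.
2. Both $P_k$ and $Q_k$ are products, possibly empty, of projections $I-uv^T/(u^Tv)$ with $u^Tv\neq0$. Each factor of $P_k$ has $u\in Y_k$ and $v\in S_{k+1}$. Each factor of $Q_k$ has $v\in S_k$.
3. We have $m_k\ge0$ and $z_{ik}\in S_k$. The vectors $w_{ik}$ are unrestricted.

Since $S_{k+1}$ involves the next step, these requirements are read as properties of the sequence that the method generates. Symmetry, invertibility, and the secant equation are not required of $H_{k+1}$.

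A projection $I-uv^T/(u^Tv)$ changes a vector by a multiple of $u$, and its transpose changes a vector by a multiple of $v$. Thus

$$P_kY_k\subseteq Y_k,\qquad\text{and}\qquad P_k^Tx-x\in S_{k+1}\quad\text{for every }x. \tag{2.2}$$

A vector orthogonal to $S_k$ is fixed by $Q_k$ and annihilated by each $z_{ik}^T$. Thus

$$d_{k+1}=-\gamma_kP_k^Th_{k+1}\qquad\text{if }g_{k+1}\perp S_k. \tag{2.3}$$

The proof of the theorem uses the update only through (2.2) and (2.3).

**Example.** The conjugate gradient method with preconditioner $H_0$, in Hestenes–Stiefel form, is the case $\gamma_k=1$, $m_k=0$, $Q_k=I$, and $P_k=V_k$, where

$$V_k=I-\frac{y_ks_k^T}{s_k^Ty_k}. \tag{2.4}$$

**2.1. Conjugacy and Termination.** The first assertion below is Theorem 2.2 of [5]. As in the proof given there, the three relations are required at every iteration up to the current one; §2.3 shows why this is needed.

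THEOREM 2.1. *Let a method of the form (2.1), with exact line searches, be applied to the strictly convex quadratic $f$. Let $k\ge0$ be such that $g_0,\dots,g_{k+1}$ are nonzero. Then the relations*

$$g_{j+1}^Ts_i=0,\qquad 0\le i\le j\le k, \tag{2.5}$$

$$s_{j+1}^TAs_i=0,\qquad 0\le i\le j\le k, \tag{2.6}$$

$$S_{j+1}=\operatorname{span}\{H_0g_0,\dots,H_0g_{j+1}\},\qquad 0\le j\le k, \tag{2.7}$$

*all hold if and only if*

$$P_jY_j\subseteq Y_{j-1},\qquad 0\le j\le k. \tag{2.8}$$

*Moreover, (2.6) alone implies (2.5), (2.7), and (2.8), and it implies that $s_0,\dots,s_{k+1}$ are nonzero.*

*Proof.* Assume only that $s_0,\dots,s_k$ are mutually conjugate. We show that

- (a) relation (2.5) holds;
- (b) relation (2.7) holds, and $s_0,\dots,s_{k+1}$ are nonzero;
- (c) $s_{k+1}$ is conjugate to $s_0,\dots,s_k$ if and only if $P_kY_k\subseteq Y_{k-1}$.

This suffices. The assumption is empty for $k=0$, so applying (c) at the indices $0,1,\dots,k$ in turn shows that (2.6) and (2.8) are equivalent. Since (2.6) includes the assumption, (a) and (b) give the rest.

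(a) For $i\le j\le k$ we have $g_{j+1}=g_{i+1}+As_{i+1}+\dots+As_j$. The first term is orthogonal to $s_i$ by the line search, and the others are orthogonal to $s_i$ by conjugacy.

(b) Let $0\le j\le k+1$. If $j=0$, then $h_0=-d_0$. If $j\ge1$, then (a), (2.3), and (2.2) give $h_j+d_j/\gamma_{j-1}\in S_j$. In either case, since $s_j=\alpha_jd_j$, we can write $h_j=c\,d_j+s$ with $s\in S_{j-1}$. By (a), $g_j^Ts=0$, so

$$0<g_j^TH_0g_j=c\,g_j^Td_j. \tag{2.9}$$

Both factors on the right are therefore nonzero. Because $g_j^Td_j\ne0$, the step $s_j$ is a nonzero multiple of $d_j$. Because $c\neq0$, we may exchange $d_j$ for $h_j$, which gives $S_j=S_{j-1}+\operatorname{span}\{h_j\}$. Taking $j=0,\dots,k+1$ yields (2.7).

(c) Write $h=h_{k+1}$. For $i\le k$ we have $h_i\in S_k$ by (b), so $h^Tg_i=g_{k+1}^Th_i=0$ by (a). Hence $h$ is orthogonal to $y_0,\dots,y_{k-1}$, whereas $h^Ty_k=h^Tg_{k+1}>0$. It follows that a vector of $Y_k$ belongs to $Y_{k-1}$ exactly when it is orthogonal to $h$. Now (2.3) gives

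$$s_{k+1}^TAs_i=s_{k+1}^Ty_i=-\alpha_{k+1}\gamma_k\;h^T(P_ky_i),\qquad 0\le i\le k. \tag{2.10}$$

Here $\alpha_{k+1}\gamma_k\ne0$ by (b), and $P_ky_i\in Y_k$ by (2.2). So the left side vanishes if and only if $P_ky_i\in Y_{k-1}$. $\square$

We next recover Corollary 2.3 of [5], with a converse and without its hypothesis that $H_jg_j\neq0$ whenever $g_j\ne0$.

COROLLARY 2.2. *Let a method of the form (2.1), with exact line searches, be applied to the strictly convex quadratic $f$. Its iterates are those of the conjugate gradient method with the same $x_0$ and preconditioner $H_0$ if and only if*

$$P_kY_k\subseteq Y_{k-1}\qquad\text{whenever }g_{k+1}\neq0. \tag{2.11}$$

*In that case it reaches the minimizer of $f$ in at most $n$ steps.*

*Proof.* Suppose that (2.11) holds. If $g_0,\dots,g_n$ were all nonzero, the theorem would give $n+1$ nonzero mutually conjugate vectors $s_0,\dots,s_n$. These would be linearly independent, which is impossible in $\mathbb R^n$. This proves termination.

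At each step, $x_{j+1}\in x_0+S_j$ and $g_{j+1}\perp S_j$. Hence $x_{j+1}$ is the unique minimizer of $f$ on

$$x_0+S_j=x_0+\operatorname{span}\{H_0g_0,\dots,H_0g_j\}.$$

This set is determined by $x_0,\dots,x_j$. Therefore all methods that satisfy (2.11) and share $x_0$ and $H_0$ have the same iterates.

The conjugate gradient method is one of them. Indeed, if the inclusion in (2.11) holds at all indices below $k$, then $s_0,\dots,s_k$ are nonzero and mutually conjugate. So $V_k$ is defined, annihilates $y_k$, and fixes $y_0,\dots,y_{k-1}$. This gives the inclusion at index $k$.

Conversely, the conjugate gradient steps are conjugate, as just shown. A method with the same iterates thus satisfies (2.6), and so (2.11). $\square$

**Remark.** Breakdown is excluded by (2.9), which relies on the requirement $v\in S_{k+1}$ for the factors of $P_k$. If some update formula produces $H_{k+1}g_{k+1}=0$ with $g_{k+1}\ne0$ after conjugate steps, then that update is not of the general form.

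**2.2. Methods that Satisfy the Criterion.** One observation covers limited-memory BFGS and its variants in [5, Corollary 2.5].

**Example.** Form $H_{k+1}$ from $\gamma_kH_0$, with $\gamma_k\neq0$, by finitely many BFGS updates

$$H\mapsto V^THV+\frac{ss^T}{s^Ty},\qquad V=I-\frac{ys^T}{s^Ty},\qquad y=As.$$

Let the last update use $s=s_k$, and let the earlier ones use any nonzero vectors $s\in S_{k-1}$. Each $V^T$ maps $S_k$ into itself, so the result has the form (2.1) with $P_k=Q_k=RV_k$, where $R$ is the product of the earlier projections.

As in the preceding proof, we may assume inductively that $s_0,\dots,s_k$ are nonzero and mutually conjugate. Then $V_k$ maps $Y_k$ into $Y_{k-1}$, and $R$ maps $Y_{k-1}$ into itself. Hence (2.11) holds. The memory length, the scaling, and the choice or merging of old pairs may all change from one iteration to the next.

**2.3. Methods that Fail the Criterion.** Steepest descent has $P_0=I$ and $y_0\ne0$, so it violates (2.8) whenever $g_1\neq0$. The next example shows that later updates can compensate for such a failure.

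**Example.** Let $A=\operatorname{diag}(1,2,4)$, $b=(1,1,1)^T$, $x_0=0$, and $H_0=I$. Mark the conjugate gradient quantities with hats. That method needs three steps, since $A^{-1}b\notin\operatorname{span}\{b,Ab\}$.

Take $P_0=I$ and $H_1=I$. Then $S_1=\operatorname{span}\{\hat s_0,\hat s_1\}$, and the theorem gives $g_2^Ts_0=s_1^TAs_0\ne0$. The admissible update $H_2=I+ws_0^T$ can therefore produce any direction $d_2$.

Choose $d_2=\hat x_2-x_2$, so that $x_3=\hat x_2$ and $S_2=S_1$. Then take $H_3=P_2^T$, with the admissible projection $P_2=I-\hat y_1\hat s_1^T/(\hat s_1^T\hat y_1)$. This gives $g_3=\hat g_2\ne0$ and $s_3=\hat s_2$. The relations in (2.5)–(2.7) now hold for the single index $j=2$, although (2.8) fails. So the theorem would be false if they were imposed only at the last index.

If we choose $d_2=A^{-1}b-x_2$ instead, the method terminates in $n=3$ steps. Thus (2.11) is sufficient for termination in $n$ steps on a given problem, but it is not necessary.

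**3. Conclusions.** For updates of the form (2.1), applied to a strictly convex quadratic with exact line searches, the criterion of Gibson, O'Leary, and Nazareth rests on two formulas. After conjugate steps, (2.9) shows that the next step is nonzero and adds the preconditioned gradient to the search space. Then (2.10) shows that this step preserves conjugacy exactly when $P_k$ maps $Y_k$ into $Y_{k-1}$. The argument uses no prior result about conjugate gradients, and it proves the termination of that method along the way.
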